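# A power-of-two law for jamming in slack-free primal-dual interior-point relaxation methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual interior-point relaxation method of Liu, Dai and Huang does not keep its iterates interior, partly in order to avoid jamming at infeasible points. We determine which guarantees of feasibility its search direction can support on inequality constrained problems treated without slack variables. We allow all step-sizes in $[0,1]$, all positive semidefinite Hessian approximations, and all barrier and penalty sequences, provided that the barrier parameter, the reciprocal penalty parameter and the initial multipliers obey a bound fixed in advance. Consider the problems whose $\ell_p$ constraint violation has no infeasible stationary point and satisfies a level-boundedness condition. We prove that the parameters can be chosen to approach feasibility on every such problem if and only if $p\in\{4,8,16,\ldots\}$ or $p=\infty$. For any other $p\ge1$, including $p=1$ and $p=2$, there is a well-posed problem in one variable on which every admissible nonzero step increases the violation. We also prove that the original algorithm, with its published parameter values, jams on its Wächter–Biegler test problem from every starting point in $[-1,-0.9]$.

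## 1 Introduction

This paper concerns nonlinear programs
$$\min\ f(x)\quad\text{s.t.}\quad g(x)\ge0, \tag{1.1}$$
where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable. Let $v(x)=\max\{0,-g(x)\}$ be the vector of violations, and let $\nu_p(x)=\|v(x)\|_p$. A local method cannot be expected to leave an infeasible stationary point of $\nu_p$. The customary guarantee is therefore that the iterates approach either feasibility or such a point, usually with $p=1$ or $p=2$.

Wächter and Biegler [14] showed that a whole class of line-search interior-point methods lacks this guarantee. Their argument combines the linearized constraints with the requirement that the slacks stay positive. The phenomenon, known as jamming, was studied further in [1, 3, 13]. It can be avoided by changing the step, as in the trust-region method of [2] and the one-phase method of [6].

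Relaxation methods remove the positivity requirement itself. Liu and Dai [9] proved a guarantee of the customary kind for such a method, using a step composed of a normal part and a null-space part. Liu, Dai and Huang [10] then proposed a simpler method, IPRM. It takes one Newton step per iteration on a KKT system smoothed by a scaled Chen–Harker–Kanzow–Smale function (see [4]). For symmetric cone programs, a path-following method based on this type of system has recently been shown to be polynomial [5].

For nonlinear programs, the global convergence theorem of IPRM [10, Theorem 4.4] assumes that the penalty parameter is eventually constant. This rules out the divergent multipliers that accompany jamming. The evidence in [10] that IPRM avoids jamming is a successful run on the example of [14], with the inequalities handled without slacks. It is natural to ask whether better parameter updates, another merit function, or the nonmonotone line search mentioned in [10] could give the customary guarantee.

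We answer this question for the slack-free direction. The barrier parameter $\mu_k$, the penalty parameter $\rho_k$, the matrix $B_k\succeq0$ and the step-sizes in $[0,1]$ may be chosen with full knowledge of the problem, as long as $\mu_k$, $1/\rho_k$ and the initial multipliers are bounded by a constant fixed in advance. Under the level-boundedness condition of Definition 2.3, an $\ell_p$ guarantee is attainable in this class exactly when
$$p\in\{4,8,16,\ldots\}\cup\{\infty\}.$$
In particular, no tuning within the class gives an $\ell_1$ or $\ell_2$ guarantee. As in [14], the negative result makes no reference to a merit function. Its mechanism is different, because no step is cut short by a boundary. The positive result concerns feasibility only, and it uses very large $\rho_k$ and $B_k$.

The exponents arise because a relaxation step essentially squares the multipliers. The link between reweighted least squares and $\ell_p$ norms is classical [7, 12], and trapping iterates in an invariant region is the approach of the counterexamples in [8, 14]. The main work here is the construction of a cone of multipliers that is invariant for all parameter choices at once. We know of no earlier result of this kind for relaxation methods.

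Section 2 defines the class of methods. Section 3 constructs the cone. Sections 4 and 5 prove the negative and positive parts of the characterization. Section 6 shows that IPRM itself jams on the test problem of [10] when the starting point is changed, and Section 7 concludes.

The subscript $k$ counts iterations and $j$ indexes components. We write $t_+=\max\{t,0\}$, and apply positive parts and powers to vectors componentwise. The columns of $\nabla g$ are the gradients $\nabla g_j$, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm.

## 2 The relaxation step

For $\mu>0$, $\rho>0$ and $s\in\mathbb R^m$, Section 6 of [10] uses the functions
$$z_j=\frac{\sqrt{(s_j-\rho g_j)^2+4\rho\mu}-(s_j-\rho g_j)}{2\rho},\qquad y_j=\frac{\sqrt{(s_j-\rho g_j)^2+4\rho\mu}+(s_j-\rho g_j)}{2\rho}, \tag{2.1}$$
where $g_j=g_j(x)$. Put $u=\rho y$. Then $u>0$, $z>0$, and
$$u_jz_j=\mu,\qquad u_j=s_j+\rho(z_j-g_j),\qquad 0\le u_j-(s_j-\rho g_j)_+\le\sqrt{\rho\mu}. \tag{2.2}$$

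The direction is obtained by linearizing $\nabla f-\nabla g\,s=0$ and $z-g=0$ in $(x,s,\mu)$. With $Z=\operatorname{diag}(z)$ and $Y=\operatorname{diag}(y)$, it solves
$$Bd_x-\nabla g\,d_s=-(\nabla f-\nabla g\,s), \tag{2.3}$$
$$\rho Y\nabla g^Td_x+Zd_s=\rho(Z+Y)(z-g)+\Delta\mu\,e. \tag{2.4}$$
Here $B$ stands for the Hessian of the Lagrangian, and $\Delta\mu$ is the intended change of $\mu$.

**Lemma 2.1** *Let $\theta=2+\Delta\mu/\mu$, $\hat s=s+d_s$ and $H=B+\sum_j(u_j^2/\mu)\nabla g_j\nabla g_j^T$. Then (2.3)–(2.4) is equivalent to*
$$\hat s_j=\theta u_j-\frac{u_j^2}{\mu}\big(g_j+\nabla g_j^Td_x\big),\quad j=1,\ldots,m, \tag{2.5}$$
$$Hd_x=-\nabla f+\sum_j\Big(\theta u_j-\frac{u_j^2}{\mu}g_j\Big)\nabla g_j. \tag{2.6}$$

*Proof.* By (2.2),
$$\rho(z_j+y_j)(z_j-g_j)=z_j(u_j-s_j)+u_j(z_j-g_j)=2\mu-z_js_j-u_jg_j.$$
Row $j$ of (2.4) therefore reads $u_j(g_j+\nabla g_j^Td_x)+z_j\hat s_j=\theta\mu$. Multiplying by $u_j/\mu$ gives (2.5). Substituting (2.5) into (2.3) gives (2.6). ∎

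**Definition 2.2** A *relaxation sequence* is a finite or infinite sequence with
$$x_{k+1}=x_k+\alpha_kd_{xk},\qquad s_{k+1}=s_k+\beta_kd_{sk},\qquad\alpha_k,\beta_k\in[0,1],$$
where $(d_{xk},d_{sk})$ solves (2.3)–(2.4) at $(x_k,s_k)$ for some $\mu_k>0$, $\rho_k>0$, $\Delta\mu_k\in[-2\mu_k,0]$ and symmetric $B_k$. Given $\Theta\ge1$, the sequence is *admissible* if
$$\|s_0\|_\infty\le\Theta,\qquad\mu_k\le\Theta,\qquad\rho_k\ge1/\Theta,\qquad B_k\succeq0\quad\text{for all }k.$$
It is *strongly admissible* if also $H_k\succeq I/\Theta$ for all $k$. It *approaches feasibility* if $\inf_k\nu_\infty(x_k)=0$.

Note that $\theta\in[0,2]$. The range of $\Delta\mu_k$ also covers linearization in $\sqrt\mu$, as in the smoothing methods of [11]. The implementation in [10] shifts the Hessian to be positive semidefinite and has $\mu_k\le0.1$ and $\rho_k\ge1$. With $s_0=e$, it is admissible for $\Theta=1$. The condition $H_k\succeq I/\Theta$ corresponds to the uniform definiteness in [10, Assumption 4.1(3)].

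**Definition 2.3** A point is *$\ell_p$-stationary* if all directional derivatives of $\nu_p$ there are nonnegative. Problem (1.1) is *$p$-regular at $x_0$* if it has no infeasible $\ell_p$-stationary point and the set $\{x:0<\nu_p(x)\le\ell\}$ is bounded for some $\ell>\nu_p(x_0)$.

The following informal calculation motivates the rest of the paper. If $\rho$ is large, then $u\approx\rho v$. The right side of (2.6) is then nearly proportional to $\sum_jv_j^3\nabla g_j$, the steepest descent direction of $\nu_4$. If $d_x$ is small, (2.5) makes the new multipliers nearly proportional to $v^3$. The next right side then involves $\sum_jv_j^7\nabla g_j$, which belongs to $\nu_8$, and so on. We must show that damping, long steps and changes of the parameters produce no other finite exponent.

## 3 A cone invariant under squaring

Fix a compact interval $P\subset[1,\infty)$, possibly a single point, that contains none of $4,8,16,\ldots$. Choose $0<a<c$ with $c>1$ so that $a<p/2<c$ for all $p\in P$ and $[a,c]$ contains none of $2,4,8,\ldots$. Let $N\ge0$ be the integer with $2^N<c<2^{N+1}$. If $N\ge1$, then $2^N<a$.

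Put $\kappa_0=1/2$ and $\kappa_i=\kappa_{i-1}^2/16$. Choose $M\ge4$ so large that $M^a\ge8$, that $M^{a-p/2}+M^{p/2-c}<1$ for all $p\in P$, and that
$$\kappa_N^2M^{2^{N+1}-c}\ge4,\qquad\text{and also}\quad\kappa_N^2M^{a-2^N}\ge4\ \text{ if }N\ge1. \tag{3.1}$$
Define
$$\varepsilon=\frac{M^{-a-c}}{16},\qquad\omega=\Big(\frac{\varepsilon}{M^2}\Big)^{2^N},\qquad\Lambda=\frac{8M^a}{\omega^2},$$
$$w=(M,\ 1,\ M^{-1},\ \varepsilon,\ \varepsilon),\qquad b=(M^{-c},\ -1,\ M^a,\ \Lambda,\ -\Lambda).$$
These choices give
$$\sum_{j=1}^5b_jw_j^{p/2}=M^{p/2-c}-1+M^{a-p/2}<0\qquad(p\in P). \tag{3.2}$$
For $1\le i\le N$ they also give
$$w_3^{-2^{i-1}}M^{-a-c}\le\tfrac14M^{-2^i},\qquad w_4^{-2^{i-1}}\frac{M^a}{\Lambda}\le\tfrac14M^{-2^i}. \tag{3.3}$$
The first inequality holds because $a+c>2^{N+1}\ge3\cdot2^{i-1}+1$. The second holds because $M^a/\Lambda\le\omega/8$ and $\omega\le\varepsilon^{2^{i-1}}M^{-2^i}$.

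In Section 4, $w_j$ will be proportional to the squared violation of constraint $j$, to leading order. A positive $b_j$ will mean that the constraint pulls away from the feasible set. Constraint 2 dominates the derivative of $\nu_p$, but it is outweighed by constraint 3 at lower powers of two and by constraint 1 at higher ones. Constraints 4 and 5 cancel in (3.2). They keep the Newton step short while constraint 3 is needed.

Let $\mathcal C$ be the polyhedral cone of all $q\in\mathbb R^5$ that satisfy
$$|q_2|\le\frac{2q_1}{M},\quad|q_3|\le\frac{q_1}2,\quad|q_4|\le\varepsilon q_1,\quad|q_5|\le\varepsilon q_1,\quad\Lambda|q_4-q_5|\le2M^aq_1, \tag{3.4}$$
$$M^{-2^i}q_1+w_j^{-2^{i-1}}q_j\ge\kappa_iq_2\qquad(i=1,\ldots,N;\ j=3,4). \tag{3.5}$$
The set $\mathcal C_0=\{q\in\mathcal C:q\ge0,\ q_1=1\}$ is compact. Define
$$\Pi(q)=\sum_{j=1}^5b_jq_j^2,\qquad Q_j(q,\zeta)=q_j^2(1+b_j\zeta),\quad j=1,\ldots,5.$$

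**Lemma 3.1** *The cone $\mathcal C$ has the following properties.*

*(1) $w\in\mathcal C$, and $q\in\mathcal C$ implies $q_+\in\mathcal C$.*

*(2) If $\sum_{j=2}^5|b_jq_j|\le b_1q_1$, then $q\in\mathcal C$.*

*(3) If $q\in\mathcal C_0$, then $\frac14M^{-c}\le\Pi(q)\le M^a$.*

*Proof.* (1) The vector $w$ clearly satisfies (3.4). It satisfies (3.5) because $w_j^{1-2^{i-1}}\ge1$ for $j=3,4$. Taking positive parts preserves (3.4), since $t\mapsto t_+$ is nonexpansive and $q_1\ge0$. It preserves (3.5) when $q_2\ge0$. When $q_2<0$, the new right side of (3.5) is zero and the new left side is nonnegative.

(2) The hypothesis gives $|q_2|\le M^{-c}q_1$, $|q_3|\le M^{-a-c}q_1$ and $|q_4|+|q_5|\le q_1/\Lambda$. These imply (3.4). By (3.3), the left side of (3.5) is at least
$$\tfrac34M^{-2^i}q_1\ge\tfrac34M^{-c}q_1\ge\kappa_iq_2.$$

(3) We claim that $M^{-c}+M^aq_3^2\ge2q_2^2$. For $N=0$, this follows from $q_2\le2/M$ and (3.1). For $N\ge1$, squaring (3.5) with $i=N$ and $j=3$ gives
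$$M^{-2^{N+1}}+M^{2^N}q_3^2\ge\tfrac12\kappa_N^2q_2^2,$$
and the claim again follows from (3.1). Next, (3.4) gives
$$\Lambda|q_4^2-q_5^2|\le4\varepsilon M^a=\tfrac14M^{-c}. \tag{3.6}$$
Hence $\Pi(q)\ge\frac12M^{-c}-\frac14M^{-c}$, and $\Pi(q)\le\frac54M^{-c}+\frac14M^a\le M^a$. ∎

The next lemma is the invariance property on which the counterexample rests.

**Lemma 3.2** *Let $q\in\mathcal C_0$ and $-2M^{-a}\le\zeta\le0$, and suppose that $b^TQ(q,\zeta)\ge0$. Then $Q(q,\zeta)$ lies in the interior of $\mathcal C$.*

*Proof.* Write $Q=Q(q,\zeta)$. We show that $Q$ satisfies (3.4) and (3.5) strictly. Since $b^TQ=\Pi(q)-|\zeta|\sum_jb_j^2q_j^2$, Lemma 3.1(3) gives
$$\Lambda^2(q_4^2+q_5^2)|\zeta|\le M^a. \tag{3.7}$$
From $|\zeta|\le2M^{-a}\le1/4$ we obtain
$$\tfrac{15}{16}\le Q_1\le1,\qquad0\le Q_2\le\tfrac54q_2^2\le\frac5{M^2},\qquad|Q_3|\le q_3^2\le\tfrac14.$$
From (3.6) and (3.7) we obtain
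$$|Q_4|,|Q_5|\le\varepsilon^2+\frac{M^a}\Lambda\le\frac\varepsilon4,\qquad\Lambda|Q_4-Q_5|\le\tfrac14M^{-c}+M^a.$$
Thus (3.4) holds strictly.

Inequality (3.7) also gives $Q_4\ge-M^a/\Lambda$. Moreover, $Q_3\ge-M^{-a-c}$. Indeed, if $Q_3<0$, then $1+\Lambda\zeta<0$, so $b_jQ_j\le0$ for $j=2,4,5$. The hypothesis $b^TQ\ge0$ then yields $M^a|Q_3|\le M^{-c}$.

Fix $1\le i\le N$ and $j\in\{3,4\}$, and put $L=M^{-2^i}Q_1+w_j^{-2^{i-1}}Q_j$. By (3.3) and the bounds above,
$$L\ge\tfrac12M^{-2^i},\qquad\kappa_iQ_2\le\tfrac5{64}\kappa_{i-1}^2q_2^2.$$
If $\kappa_{i-1}q_2\le2M^{-2^{i-1}}$, then $\kappa_iQ_2\le\frac5{16}M^{-2^i}<L$. By (3.4), this case always applies when $i=1$.

Otherwise $i\ge2$, and (3.5) with index $i-1$ gives
$$w_l^{-2^{i-2}}q_l\ge\tfrac12\kappa_{i-1}q_2>M^{-2^{i-1}}\qquad(l=3,4).$$
In particular $q_4\ge\omega$, so (3.7) yields $\Lambda|\zeta|\le M^a/(\Lambda\omega^2)=1/8$. Hence $Q_j\ge q_j^2/2$, and
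$$L\ge\tfrac18\kappa_{i-1}^2q_2^2>\kappa_iQ_2.$$
Thus (3.5) holds strictly in both cases. ∎

## 4 Failure of global convergence

Fix $\Theta\ge1$ and keep the constants of Section 3. Let $\psi(x)=1/(1+\exp(-x))$. We use the bounds $0<\psi<1$, $0<\psi'\le1$ and $|x|\psi'(x)\le1$ on $\mathbb R$, and $\psi'\ge1/6$ on $[-1,0]$.

For a large constant $K$, consider the following problem in one variable:
$$\min\ \psi(x)\quad\text{s.t.}\quad g_j(x)=\sqrt{w_j}\,\big(Kx_+^3-K-b_j\psi(x)\big)\ge0,\quad j=1,\ldots,5. \tag{4.1}$$
Its violation stays bounded as $x\to-\infty$. To obtain an example without this feature, we also consider (4.1) with the additional constraint
$$g_6(x)=x+U\ge0,\qquad U=1+\Theta^2. \tag{4.2}$$
We first check that both problems are well posed.

**Lemma 4.1** *For all sufficiently large $K$, problems (4.1) and (4.1)–(4.2) have the following properties.*

*(1) The feasible set is $[x^*,\infty)$ with $x^*>1$, and $x^*$ is the only KKT point. Exactly one constraint is active there, and its derivative and multiplier are positive.*

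*(2) For each $p\in P$, the right derivative of $\nu_p$ is negative on $(-\infty,x^*)$. In particular, the problem is $p$-regular at every $x_0\le0$.*

*Proof.* Put $h_j(x)=1+b_j\psi(x)/K-x_+^3$, so that $g_j=-K\sqrt{w_j}\,h_j$ for $j\le5$. By (3.2) and the compactness of $P$, there is a $\delta\in(0,1/2)$ such that $\sum_jb_jw_j^{p/2}t_j^{p-1}<0$ whenever $p\in P$ and $|t_j-1|\le2\delta^3$ for all $j$. Let $K\ge\Lambda/\delta^3$.

For $x\le\delta$ we have $|h_j-1|\le2\delta^3$. The first five constraints are therefore violated, and
$$\frac{d}{dx}\sum_{j=1}^5v_j^p=pK^p\sum_{j=1}^5w_j^{p/2}h_j^{p-1}\Big(\frac{b_j\psi'}K-3x_+^2\Big)<0.$$
For $x\ge\delta$ we have $h_j'\le\delta^3-3\delta^2<0$, so $g_j'>0$. Each $g_j$ thus has exactly one zero. Since $h_4>h_j$ for $j\ne4$, the zero $x^*$ of $g_4$ is strictly the largest, and $h_4(1)>0$ gives $x^*>1$. Together with $\psi'>0$, this proves (1).

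The two derivative estimates show that $\nu_p$ has a negative right derivative on $(-\infty,x^*)$, because (4.2) only adds a nonincreasing term to $\nu_p^p$. Finally, $\{x:0<\nu_p(x)\le\nu_p(x_0-1)\}=[x_0-1,x^*)$ is bounded. ∎

Write $Ts=(\sqrt{w_j}\,s_j)_{j=1}^5$, and define
$$R=\max\{\Theta\sqrt M,\ M^c(1+4\Lambda)\},\qquad\mathcal S=\{s:\ \|Ts-t\|_\infty\le R\ \text{ for some }t\in\mathcal C\}.$$
The set $\mathcal S$ is convex, does not depend on $K$, and contains every $s$ with $\|s\|_\infty\le\Theta$.

**Lemma 4.2** *The following holds for all sufficiently large $K$. Let $x\le0$, $s\in\mathcal S$, $0<\mu\le\Theta$, $\rho\ge1/\Theta$, $\theta\in[0,2]$ and $B\ge0$. If (4.2) is present, assume also that $H\ge1/\Theta$. Then $x+d_x<0$ and $s+d_s\in\mathcal S$. If (4.2) is absent, then $d_x<0$.*

*Proof.* When (4.2) is absent, set $u_6=\hat s_6=0$. Define
$$q=Tu,\qquad\tau(\zeta)=\theta q+\frac K\mu Q(q,\zeta),\qquad\zeta_0=\frac{\psi(x)}K,\qquad\hat\zeta=\frac{\psi(x)+\psi'(x)d_x}K.$$
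By (2.5), $\hat t:=T\hat s$ equals $\tau(\hat\zeta)$. With $\eta=u_6^2/\mu$, equations (2.3) and (2.6) become
$$\psi'(x)\,(1+b^T\hat t)=\hat s_6-Bd_x, \tag{4.3}$$
$$Hd_x=-\psi'(x)\big(1+b^T\tau(\zeta_0)\big)+\theta u_6-\eta(x+U). \tag{4.4}$$
Below, $o(1)$ denotes a quantity that tends to zero as $K\to\infty$, uniformly over all data allowed in the lemma.

*Step 1: normalization.* Choose $t\in\mathcal C$ with $\|Ts-t\|_\infty\le R$, and put $\bar q=(t+\rho Kw)_+$. By Lemma 3.1(1), $\bar q\in\mathcal C$. Also, $\lambda:=\bar q_1\ge\rho KM$. We have
$$\sqrt{w_j}\,(s_j-\rho g_j)=(Ts)_j+\rho Kw_j+\rho w_jb_j\psi(x),$$
so (2.2) gives
$$\|q-\bar q\|_\infty\le R+\rho M\Lambda+\sqrt{M\rho\Theta}=o(1)\,\lambda.$$
Thus $q/\lambda=q^\circ+o(1)$, where $q^\circ=\bar q/\lambda\in\mathcal C_0$. Put $\sigma=K\lambda^2/\mu$, and note that $\sigma\ge K^3/\Theta^3$ and $\lambda/\sigma=o(1)$. It follows that
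$$\tau(\zeta)/\sigma=Q(q^\circ,\zeta)+o(1)\qquad\text{uniformly for }|\zeta|\le1. \tag{4.5}$$

*Step 2: the primal step.* By (4.5) and Lemma 3.1(3), for large $K$,
$$b^T\tau(\zeta_0)=\sigma\big(\Pi(q^\circ)+o(1)\big)\ge6.$$
Since $H>0$, equation (4.4) gives $d_x<0$ when (4.2) is absent. When (4.2) is present, $H\ge\max\{\eta,1/\Theta\}$ and
$$H(x+d_x)\le(H-\eta)x+\theta u_6-\eta U-7\psi'(x).$$
For every $A>0$ we have $\theta u_6-\eta A\le\theta^2\mu/(4A)\le\Theta/A$. If $-1\le x\le0$, the right side above is therefore at most $\Theta/U-7/6<0$. If $x<-1$, then $(H-\eta)x\le\eta-1/\Theta$, and the right side is less than
$$-1/\Theta+\theta u_6-\eta\Theta^2\le0.$$
Hence $x+d_x<0$.

*Step 3: two bounds.* Since $d_x<|x|$, we have $\hat\zeta\le2/K$. Moreover,
$$\hat\zeta<-U/K\quad\Longrightarrow\quad b^T\hat t\ge-1. \tag{4.6}$$
Indeed, the premise forces $d_x<-U$. Then $Bd_x\le0$ and $x+d_x+U<0$, so $\hat s_6\ge0$ by (2.5). Now (4.3) gives the conclusion.

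*Step 4: the dual step when $\hat\zeta<-2M^{-a}$.* For large $K$, (4.6) applies. We have $\hat t_2,\hat t_5\ge0$. For $j=3,4$ we have $1+b_j\hat\zeta\le-1$, so
$$\hat t_j\le2q_j-Kq_j^2/\mu\le\mu/K\le1,$$
and hence $|\hat t_j|\le2-\hat t_j$. Consequently,
$$\sum_{j=2}^5|b_j\hat t_j|\le4\Lambda-\sum_{j=2}^5b_j\hat t_j\le b_1\hat t_1+1+4\Lambda.$$
By Lemma 3.1(2), increasing $\hat t_1$ by $M^c(1+4\Lambda)\le R$ gives a point of $\mathcal C$. Thus $\hat s\in\mathcal S$.

*Step 5: the dual step when $\hat\zeta\ge-2M^{-a}$.* We claim that $\hat t\in\mathcal C$ for large $K$. Otherwise there is a sequence of data with $K\to\infty$ and $\hat t\notin\mathcal C$. Along a subsequence, $q^\circ\to q^*\in\mathcal C_0$ and $\hat\zeta\to\zeta^*\in[-2M^{-a},0]$. By (4.5), $\hat t/\sigma\to Q(q^*,\zeta^*)$.

We have $b^TQ(q^*,\zeta^*)\ge0$. This follows from Lemma 3.1(3) if $\zeta^*=0$, and from (4.6) and $\sigma\to\infty$ if $\zeta^*<0$. By Lemma 3.2, the limit is an interior point of $\mathcal C$. Hence $\hat t\in\mathcal C$ eventually, a contradiction. ∎

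We can now state the negative result.

**Theorem 4.3** *Let $\Theta\ge1$, and let $P\subset[1,\infty)$ be a compact interval containing none of $4,8,16,\ldots$. For all sufficiently large $K$, the conclusions of Lemma 4.1 hold, and so do the following statements for every $x_0\le0$.*

*(1) Every admissible sequence for (4.1) satisfies $x_{k+1}\le x_k$ and $\nu_p(x_{k+1})\ge\nu_p(x_k)$ for all $k$ and all $p\in P$. Both inequalities are strict when $\alpha_k>0$.*

*(2) Every strongly admissible sequence for (4.1)–(4.2) satisfies $x_k\le0$ for all $k$. For this problem, all sets $\{x:0<\nu_p(x)\le\ell\}$ are bounded.*

*None of these sequences approaches feasibility, and none has a cluster point that is $\ell_p$-stationary for some $p\in P$.*

*Proof.* The sets $(-\infty,0]$ and $\mathcal S$ are convex and contain $x_0$ and $s_0$. Lemma 4.2 and induction give $x_k\le0$ and $s_k\in\mathcal S$ for all $k$, and also $d_{xk}<0$ in case (1). The boundedness in (2) follows from $\nu_p(x)\ge-x-U$. The remaining assertions follow from Lemma 4.1(2). ∎

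Taking $P=[1,3]$, for example, gives one problem that excludes both the $\ell_1$ and the $\ell_2$ guarantee. The proof also allows the multipliers to be reset, at any iteration, to any vector with $\|s\|_\infty\le\Theta$.

## 5 Convergence to feasibility for the powers of two

We return to the general problem (1.1). For $p=2^r$ with an integer $r\ge2$, put
$$V(x)=\frac1p\sum_jv_j(x)^p,\qquad G(x)=\sum_jv_j(x)^{p-2}\nabla g_j(x)\nabla g_j(x)^T.$$
The function $V$ is twice continuously differentiable. We first show that $r-1$ relaxation steps can imitate a gradient step on $V$.

**Lemma 5.1** *Fix $(x,s)$ and $t>0$ with $t\|G(x)\|\le1$. For $\rho>0$ put $\pi_i=\rho^{2^{i-1}}$. Starting at $(x,s)$, take $r-1$ full steps with $\mu=1$, $\Delta\mu=0$, penalty parameter $\rho$, and the positive semidefinite matrices*
$$B^{(i)}=\rho\,\pi_{i+1}I\quad(1\le i<r-1),\qquad B^{(r-1)}=\pi_r\big(t^{-1}I-G(x)\big).$$
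*For all large $\rho$, each of these steps has $H\succeq I$. The final primal point tends to $x-t\nabla V(x)$ as $\rho\to\infty$.*

*Proof.* Let $x^{(i)}$ and $u^{(i)}$ be the values at the start of step $i$, and write $v=v(x)$. We show by induction that
$$x^{(i)}\to x,\qquad u^{(i)}/\pi_i\to v^{2^i-1}. \tag{5.1}$$
For $i=1$ this follows from (2.2). Assume that it holds for $i$. Since $\pi_{i+1}=\pi_i^2$, the right side of (2.6), divided by $\pi_{i+1}$, tends to $\sum_jv_j^{2^{i+1}-1}\nabla g_j(x)$.

If $i<r-1$, then $H\succeq\rho\pi_{i+1}I$, so $d_x\to0$. Formula (2.5) gives $\hat s/\pi_{i+1}\to v^{2^{i+1}-1}$. Since $\rho/\pi_{i+1}\to0$, (2.2) yields (5.1) for $i+1$.

If $i=r-1$, then $H/\pi_r\to t^{-1}I$, and the right side of (2.6), divided by $\pi_r$, tends to $-\nabla V(x)$. Hence $d_x\to-t\nabla V(x)$. ∎

**Lemma 5.2** *Let $p=2^r$ with $r\ge2$, let $\delta>0$, and suppose that $D=\{x:0<\nu_p(x)\le\nu_p(\bar x)\}$ is bounded. From $\bar x$ and any multiplier vector, finitely many relaxation steps with $\mu=1$, $\rho\ge1$, $B\succeq0$ and $H\succeq I$ lead to a point $x'$ with*
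$$\nu_p(x')\le\nu_p(\bar x),\qquad\text{and either}\quad\nu_p(x')\le\delta\quad\text{or}\quad\|\nabla\nu_p(x')\|\le\delta.$$

*Proof.* We may assume that $\bar x$ is infeasible. Let $L>0$ bound $\|\nabla V\|$, $\|\nabla^2V\|$ and $\|G\|$ at all points within distance 2 of $D$, and put $t=1/L$.

Let $x\in D$ with $\nabla V(x)\ne0$. For large $\rho$, Lemma 5.1 produces a point $x^+=x-t\nabla V(x)+\xi$ with $\|\xi\|\le\frac t2\|\nabla V(x)\|$. Then $\|x^+-x\|<2$, and Taylor's theorem gives
$$V(x^+)\le V(x)-\frac t2\|\nabla V(x)\|^2+\frac{\|\xi\|^2}{2t}\le V(x)-\frac{3t}8\|\nabla V(x)\|^2.$$
Thus $x^+$ is feasible or lies in $D$. Since $V\ge0$, finitely many repetitions give $\|\nabla V\|\le\delta^p$. The result follows because $\nabla V=\nu_p^{p-1}\nabla\nu_p$ at infeasible points. ∎

Combining this lemma with Section 4 gives the main result of the paper.

**Theorem 5.3** *Let $\Theta\ge1$ and $1\le p\le\infty$. The following statements are equivalent.*

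*(1) $p\in\{4,8,16,\ldots\}$ or $p=\infty$.*

*(2) Whenever problem (1.1) is $p$-regular at $x_0$ and $\|s_0\|_\infty\le\Theta$, some admissible sequence from $(x_0,s_0)$ approaches feasibility.*

*(3) Whenever problem (1.1) has no infeasible $\ell_p$-stationary point, all sets $\{x:0<\nu_p(x)\le\ell\}$ are bounded, $x_0\in\mathbb R^n$ and $\|s_0\|_\infty\le\Theta$, some strongly admissible sequence from $(x_0,s_0)$ approaches feasibility.*

*Proof.* If (1) fails, Theorem 4.3 with $P=\{p\}$ shows that (2) and (3) fail. Suppose that (1) holds and that the problem is $p$-regular at $x_0$, with level $\ell$. It suffices to construct a strongly admissible sequence that approaches feasibility.

For finite $p$, apply Lemma 5.2 successively with $\delta=1,\frac12,\frac13,\ldots$. Suppose that the violations at the resulting points stay bounded away from zero. Then these points lie in a bounded set and have an infeasible cluster point at which $\nabla\nu_p=0$. This contradicts $p$-regularity.

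For $p=\infty$, choose $r_0\ge2$ with $\nu_{2^{r_0}}(x_0)\le\ell$. For $r=r_0,r_0+1,\ldots$, apply Lemma 5.2 with exponent $p_r=2^r$ and $\delta=1/r$, and call the resulting point $x^r$. The lemma applies at each stage, because $\nu_\infty\le\nu_{2p_r}\le\nu_{p_r}$ keeps the relevant sets inside $\{x:0<\nu_\infty(x)\le\ell\}$.

Suppose that $\inf_r\nu_\infty(x^r)>0$. Along a subsequence, $x^r$ tends to an infeasible point $\bar x$, and
$$\sum_j\lambda_j^r\nabla g_j(x^r)\to0,\qquad\text{where}\quad\lambda_j^r=\Big(\frac{v_j(x^r)}{\nu_{p_r}(x^r)}\Big)^{p_r-1}.$$
Here $0\le\lambda_j^r\le1$ and $\sum_j\lambda_j^r\ge1$. Moreover, $\lambda_j^r\to0$ whenever $v_j(\bar x)<\nu_\infty(\bar x)$. Hence a convex combination of the gradients of the most violated constraints vanishes at $\bar x$. Thus $\bar x$ is $\ell_\infty$-stationary, a contradiction. ∎

The sequences constructed here show that Theorem 4.3 extends to no further exponent. They are not proposed for computation.

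## 6 The Wächter–Biegler test problem

Theorem 5.3 leaves open whether IPRM itself has, say, an $\ell_4$ guarantee. We settle this on the first test problem of [10]:
$$\min\ x\quad\text{s.t.}\quad g_1(x)=x^2-1\ge0,\quad g_2(x)=x-2\ge0. \tag{6.1}$$

This problem is $p$-regular at every point for all $p\in[2,\infty]$. Indeed, $\nu_\infty(x)=2-x$ at infeasible points. For finite $p\ge2$, we have $\sum_jv_j^{p-1}g_j'>0$ on $(-1,0)$, because $v_1<v_2/2$ and $|g_1'|<2$ there. At all other infeasible points, no violated constraint has a negative derivative.

The run in [10] starts at $x_0=-4$ with $s_0=(1,1)$, $\mu_0=0.1$ and $\rho_0=1$. With $B_0=0$ and the value $\theta\approx1.5058$ prescribed there, Lemma 2.1 gives $x_1\approx2.0190$ and the multiplier vector $(0.0276,1.2212)$, in agreement with Table 1 of [10]. The first step thus jumps over the interval $(-1,0)$. From other starting points this does not happen.

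The Hessian of the Lagrangian at iterate $k$ is $-2s_{k1}$, and the dual residual is $r_k=1-2x_ks_{k1}-s_{k2}$.

**Lemma 6.1** *Consider a relaxation sequence for (6.1) with $x_0\in[-1,-0.9]$ and $s_0=(1,1)$. Suppose that, for all $k$,*
$$\alpha_k=\beta_k,\quad\mu_k\le0.1,\quad\Delta\mu_k\ge-\mu_k,\quad\rho_k\ge1,\quad B_k\ge-2s_{k1},\quad r_k\ge-4.$$
*Then $\{x_k\}$ is nondecreasing and $x_k<-1/4$ for all $k$.*

*Proof.* Drop the index $k$, write $s=(s_1,s_2)$, and put $\xi=-x$. We prove by induction that
$$s_1\ge1,\qquad r\le2,\qquad\frac14+\frac{0.65}{\sqrt{s_1}}\le\xi\le1. \tag{6.2}$$
This holds initially. Assume that it holds at the current iterate. Then $\xi\sqrt{s_1}\ge0.9$ and $0\le-g_1\le2(1-\xi)$. By (2.2) and $r\le2$,
$$s_1\le u_1\le s_1+\rho(2.1-2\xi),\qquad u_2\ge2\xi s_1-1+\rho(2+\xi).$$
Put $A=2\xi u_1$, so that $A\ge1.8$. Then
$$u_2-A\ge-1+\rho(2-3.2\xi+4\xi^2)\ge0.36.$$
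Also, $H\ge-2s_1+40\xi^2s_1^2>0$. Since $\xi\ge1/4$, formula (2.6) gives
$$Hd_x=-1+\theta(u_2-A)+\frac1\mu\Big(u_2^2(2+\xi)-A^2\,\frac{1-\xi^2}{2\xi}\Big)\ge-1+\frac{3A^2}{8\mu}>0.$$
Thus $D:=\alpha d_x\ge0$.

Denote the next iterate by a superscript $+$. Since $\theta\ge1$, (2.5) gives $s_1^+-s_1\ge20\xi s_1^2D\ge18s_1^{3/2}D$. Writing $s_1^+=\lambda^2s_1$ with $\lambda\ge1$, we obtain
$$D\sqrt{s_1}\le(\lambda^2-1)/18. \tag{6.3}$$
By (2.3),
$$r^+=(1-\alpha)r-D(B+2s_1^+)\le2-2Ds_1(\lambda^2-1).$$
Hence $r^+\le2$, and the hypothesis $r^+\ge-4$ gives
$$Ds_1(\lambda^2-1)\le3. \tag{6.4}$$

We claim that $D\sqrt{s_1}\le0.65(1-1/\lambda)$. If $\lambda\le2.9$, this follows from (6.3), because $\lambda(\lambda+1)/18<0.65$. If $\lambda>2.9$, then (6.4) gives
$$D\sqrt{s_1}\le3/7.41<0.65(1-1/2.9).$$
The claim yields $\xi^+=\xi-D\ge\frac14+0.65/\sqrt{s_1^+}$, which completes the induction. ∎

**Theorem 6.2** *Apply Algorithm 1 of [10] to (6.1) with $x_0\in[-1,-0.9]$, $s_0=(1,1)$, $\mu_0=0.1$ and $\rho_0=1$. Use either the exact Hessian of the Lagrangian or its positive semidefinite modification. Then all iterates lie in $[-1,-1/4)$. They end at, or converge to, an infeasible point that is not $\ell_p$-stationary for any $p\in[2,\infty]$.*

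*Proof.* The algorithm satisfies every hypothesis of Lemma 6.1 except possibly $r_k\ge-4$. Its merit function is $\phi=\frac12r^2+\frac12\|z-g\|^2$. At the starting point $z_1,z_2\le0.1$, so
$$2\phi_0\le2^2+0.29^2+3.1^2<16.$$
Whenever $x<0$, we have $z_2-g_2>2$ and hence $\phi>2>\mu$. The extra reductions of $\mu$ in Steps 0.1 and 5.1 of the algorithm require $\mu>\phi$, so they do not occur at such points.

Suppose that the merit values up to iterate $k$ are at most $\phi_0$. An accepted step does not increase $\phi$, so $|r_{k+1}|<4$. Lemma 6.1, applied to the sequence up to $k+1$, gives $x_k\le x_{k+1}<-1/4$. Step 5.1 is therefore inactive. Increasing $\rho$ does not increase any $(z_j-g_j)^2$, by [10, Lemma 2.2(3)]. Thus $\phi_{k+1}\le\phi_0$.

By induction, the iterates are nondecreasing and lie in $[-1,-1/4)$. Their last point or limit is infeasible, and it is not $\ell_p$-stationary because (6.1) is $p$-regular. ∎

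Lemma 6.1 uses the line search only through the bound on $r_k$. It therefore also covers any nonmonotone line search that keeps $\phi_k\le\phi_0$.

## 7 Conclusion

Dropping the interior-point requirement does not by itself prevent jamming. Among the admissible sequences of Definition 2.2, feasibility can be approached on all $p$-regular problems exactly when $p$ is infinite or a power of two that is at least four. A method with an $\ell_1$ or $\ell_2$ guarantee must leave this class, as the composite-step method of [9] does. The published implementation of IPRM has an $\ell_p$ guarantee for no $p$: Theorem 4.3 covers $p<2$, and Theorem 6.2 covers $p\ge2$.

The characterization is proved for inequalities treated without slacks, and the examples depend on $\Theta$. It does not cover indefinite $B_k$, rescaling of the constraints, or parameter choices with no bound independent of the problem. Whether a similar law holds for the formulation with equality constraints and nonnegative variables remains open.
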